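# Pointwise Rates for Response-Rooted Vine Quantile Regression: Limited Follow-up Brings Back Half the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula-based quantile regression is valued for convergence rates that do not depend on the number $d$ of covariates. We examine this property for the decomposition of De Backer, El Ghouch and Van Keilegom (2016), a simplified vine rooted at the response, when follow-up may end before all events have occurred. Supports are compact, and the building blocks have $s$ bounded derivatives and are bounded away from zero. With complete data, conditional quantiles can be estimated uniformly at the bivariate rate $n^{-s/(2s+2)}$, up to a logarithm.

We prove that any fixed positive proportion of administrative censoring destroys this property. At an interior point, no estimator of a quantile lying within the follow-up period has a worst-case rate faster than $n^{-s/(2s+d/2+1)}$. This holds even if the margins, the censoring mechanism and the conditional copula of the covariates are known. For $s\ge3$ the coefficient $1/2$ is exact: the rate $n^{-s/(2s+d/2+7)}$ is attained under conditionally independent censoring with a positivity condition, without a censoring model. If the conditional copula density of the covariates instead has $ds$ bounded derivatives, the pointwise minimax rate is $n^{-s/(2s+1)}(\log n)^{(d-1)(s+1)/(2s+1)}$.

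## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) describes how the distribution of a response $T$ varies with a $d$-dimensional covariate $X$. In survival analysis it has a particular advantage over mean regression. Most studies end while some subjects are still event-free. The conditional mean is then unidentified, whereas the quantiles that fall within the follow-up period remain identified.

For right-censored responses, linear methods such as those of Portnoy (2003) and Wang and Wang (2009) risk misspecification. Smoothing methods (Beran, 1981; El Ghouch and Van Keilegom, 2009) avoid that risk, but converge slowly when $d$ is large. Noh et al. (2013, 2015) proposed an intermediate approach based on the copula of $(T,X)$. Dette et al. (2014) then showed that the usual parametric copulas are often too rigid for regression.

De Backer et al. (2016) responded by splitting the copula into two parts. The $d$ bivariate copulas of $(T,X_j)$ are left nonparametric. The copula of $X$ given $T$, which they call the *noisy* dependence, is modelled by a simplified vine. For a parametric noisy copula they obtain a pointwise expansion whose normalisation does not involve $d$, for complete and for censored data. They also simulate a fully nonparametric version, which their theory does not cover. With complete data, that version is supported by the theorem of Nagler and Czado (2016) that simplified vine densities can be estimated at the bivariate rate.

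The censored-data theory of De Backer et al. requires, through their condition (C6), that censoring times extend beyond the support of the response. This excludes a study that ends while some subjects are event-free. The restriction may look technical, since the quantiles of interest concern only the observed period.

We show that the restriction is essential. Suppose that the building blocks have $s$ bounded derivatives and are bounded away from zero on a compact support. Call $d^*$ the *effective dimension* of the rate $n^{-s/(2s+d^*)}$. With complete data, $d^*\le2$ up to a logarithm. When follow-up is limited, our main result gives, for the minimax risk at an interior point,
$$\frac d2+1\ \le\ d^*\ \le\ \frac d2+7,$$
where the upper bound needs $s\ge3$. For example, take $s=2$ and $d=30$. Censoring the last one percent of the responses changes a rate of about $n^{-1/3}$ into one no faster than $n^{-1/10}$. The integrated risk keeps the bivariate rate, so it does not reveal this loss.

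We also find the exact pointwise rate when the noisy copula density has $ds$ bounded derivatives. The dimension then enters only through a power of $\log n$. This gives a theoretical reason to prefer a smooth parametric noisy copula, as De Backer et al. recommend.

Dimension-free rates in integrated losses are known for vines and for finite mixtures of structured densities (Bos and Schmidt-Hieber, 2023; Chhor et al., 2024). Juditsky et al. (2009) study composite functions in the uniform norm. Giordano et al. (2022) use functions $\phi(\sum_jg_j(z_j))$ whose inner sum has an extremum to localise in all coordinates at once. That device is not directly available in a vine, because the arguments of the pair copulas have no critical points. Our lower bound uses the fact that their *derivatives in the unobserved response* can have them.

The upper bound borrows three ideas from harmonic analysis: paracomposition (Alinhac, 1986), parabolic scaling (see Demanet and Ying, 2007) and hyperbolic cross approximation (see Dũng et al., 2018). To our knowledge, the effect of limited follow-up on these rates has not been described before.

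Section 2 presents the model and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology and Estimation

### 2.1 Copula-based model for complete data

Let $(T,X)$ take values in $[0,1]\times[0,1]^d$, with $d\ge2$. Write $f_{j|T}$ and $F_{j|T}$ for the conditional density and distribution function of $X_j$ given $T$. Under the simplifying assumption, the decomposition of De Backer et al. gives the joint density
$$f(t,z)=f_T(t)\prod_{j=1}^df_{j|T}(z_j|t)\;c\big(F_{1|T}(z_1|t),\dots,F_{d|T}(z_d|t)\big),\tag{2.1}$$
where $c$ is the noisy copula density. The copulas of $(T,X_j)$ enter through $f_{j|T}(z|t)=f_j(z)\,c_{TX_j}(F_T(t),F_j(z))$.

When $c$ is a simplified vine on a given regular vine structure $\mathcal V$, the last factor of (2.1) equals
$$\prod_{e=(a,b|I)\in\mathcal V}c_e\big(F_{a|I,T},F_{b|I,T}\big).\tag{2.2}$$
Here $F_{a|I,T}$ is the conditional distribution function of $X_a$ given $(X_I,T)$. These arguments are computed recursively from the $F_{j|T}$ by the *h-functions* $\int_0^vc_e(v',w)\,dv'$ and $\int_0^wc_e(v,w')\,dw'$.

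The conditional quantile $m_\tau(x)$ is the solution in $t$ of $F(t|x)=\tau$, where
$$F(t|x)=\frac{\int_0^tf(u,x)\,du}{f_X(x)},\qquad f_X(x)=\int_0^1f(u,x)\,du.\tag{2.3}$$
With complete data, one estimates the bivariate blocks and inserts them in (2.3).

### 2.2 Estimators for censored data

We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=T\wedge C$ and $\Delta=\mathbb 1(T\le C)$. Follow-up may end at a time $t_0<1$, so the target is $\bar m_\tau(x)=m_\tau(x)\wedge t_0$.

The difficulty lies in the denominator of (2.3). Beyond $t_0$, the blocks $f_{j|T}(\cdot|u)$ are seen only through the mixture $\int_{t_0}^1f(u,\cdot)\,du$, which describes the covariates of the survivors.

Both of our estimators work with the conditional hazard $\lambda(t|z)=f(t,z)/\int_t^1f(u,z)\,du$. Neither estimates the censoring distribution.

**Nonparametric noisy vine.** Let $\mathcal N$ be a finite set of densities of the form (2.1)–(2.2), with hazards $\lambda_g$, $g\in\mathcal N$. Let $B\subset[0,1]^d$ be a cube. We localise the least squares contrast for hazards (see Comte et al., 2011) and set
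$$\hat f=\arg\min_{g\in\mathcal N}\sum_{i=1}^n\mathbb 1(X_i\in B)\Big\{\int_0^{Y_i\wedge t_0}\lambda_g(t|X_i)^2dt-2\Delta_i\mathbb 1(Y_i\le t_0)\lambda_g(Y_i|X_i)\Big\}.\tag{2.4}$$
The estimator $\hat m_\tau$ is the conditional quantile of $\hat f$, truncated at $t_0$.

**Smooth noisy copula.** Let $P_l$ be the orthogonal projection of $L_2[0,1]$ onto piecewise polynomials of degree less than $s$ on dyadic intervals of length $2^{-l}$, with $P_{-1}=0$. For $k\in\mathbb N_0^d$, put $|k|=\sum_jk_j$ and $\Pi_k=\bigotimes_j(P_{k_j}-P_{k_j-1})$.

Let the vector $b(z)$ list orthonormal bases of the ranges of the $\Pi_k$ with $|k|\le J$. Let $b_L(z)$ be the same vector with the entries for $|k|>L$ set to zero. Define
$$N_i(t)=\Delta_i\mathbb 1(Y_i\le t),\qquad \hat G(t)=\frac1n\sum_{i=1}^n\mathbb 1(Y_i\ge t)\,b(X_i)b(X_i)^{\mathsf T}.$$
We fit the regression of Aalen (1980) at the finer level $J$ and truncate it at level $L$:
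$$\hat\Lambda(t|x)=b_L(x)^{\mathsf T}\,\frac1n\sum_{i=1}^n\int_0^t\hat G(u)^{-}b(X_i)\,dN_i(u),\tag{2.5}$$
where $\hat G^-$ is the Moore–Penrose inverse. The estimator $\hat m^\circ_\tau(x)$ is the first $t\le t_0$ with $\hat\Lambda(t|x)\ge-\log(1-\tau)$, or $t_0$ if there is none.

Both quantile estimators are monotone in $\tau$.

## 3 Asymptotic Properties

Fix an integer $s\ge1$, a constant $M>1$, numbers $0<\tau<t_0<1$ and a point $x\in(0,1)^d$. Call a function *regular* if it is at least $1/M$ and its partial derivatives of orders $0,\dots,s$ are continuous and bounded by $M$. We use the following conditions.

- **(C1)** The density $f_T$ and the functions $(t,z)\mapsto f_{j|T}(z|t)$, $j=1,\dots,d$, are regular.
- **(C2)** The noisy copula is a simplified vine on $\mathcal V$ with regular pair-copula densities.
- **(C2′)** The noisy copula density is at least $1/M$, and its partial derivatives of orders $0,\dots,ds$ are continuous and bounded by $M$.
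- **(C3)** $C$ is independent of $T$ given $X$, and $\mathbb P(C\ge t_0|X)\ge1/M$.

Up to the value of $M$, condition (C1) says that the marginal densities and the $c_{TX_j}$ are regular. Condition (C2) is the nonparametric vine model, and $\mathcal V$ is arbitrary. Condition (C2′) covers, for large enough $M$, parametric models such as Frank vines with parameters in a compact set. Condition (C3) allows administrative censoring $C\equiv t_0$ and asks for no smoothness of the censoring distribution.

Let $\mathcal P$ be the class of densities satisfying (C1) and (C2), and $\mathcal P^\circ$ the class satisfying (C1) and (C2′). For either class $\mathcal Q$, define
$$\mathcal R_n(\mathcal Q)=\inf_{\hat m}\ \sup\ \mathbb E\,|\hat m-\bar m_\tau(x)|,$$
where the supremum is over $f\in\mathcal Q$ and all censoring mechanisms satisfying (C3). The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on $d,s,M,\tau,t_0$ and $x$, and $n$ is taken large.

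A bounded set of $s$ times differentiable functions on $[0,1]^2$ has $\varepsilon$-entropy $O(\varepsilon^{-2/s})$ in the uniform norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). The density $f$ is a Lipschitz function of its blocks in that norm. Hence $\mathcal P$ has a uniform $\varepsilon$-net $\mathcal N_\varepsilon\subset\mathcal P$ with $\log|\mathcal N_\varepsilon|\lesssim\varepsilon^{-2/s}$.

We first record two settings in which $\mathcal P$ escapes the curse of dimensionality. Part (i) is a version of the result of Nagler and Czado (2016) that is uniform over our class.

**Proposition 3.1.**

(i) *With complete data, some estimator $\tilde m_\tau$ satisfies, uniformly over $\mathcal P$,*
$$\mathbb E\sup_z|\tilde m_\tau(z)-m_\tau(z)|\lesssim(\log n/n)^{s/(2s+2)}.$$

(ii) *Take $B=[0,1]^d$ and $\mathcal N=\mathcal N_\varepsilon$ with $\varepsilon=n^{-s/(2s+2)}$ in (2.4). Then, uniformly over $\mathcal P$ and (C3),*
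$$\mathbb E\int\{\hat m_\tau(z)-\bar m_\tau(z)\}^2dz\lesssim n^{-2s/(2s+2)}.$$

Our main result shows that the pointwise risk under limited follow-up behaves differently.

**Theorem 3.2.**

(i) *Let $s\ge1$ and $C\equiv t_0$. For every large $n$ there are $f_0,f_1\in\mathcal P$, with uniform margins, a common noisy copula and $m_\tau(x)<t_0$, such that every estimator $\hat m$ satisfies*
$$\max_{f\in\{f_0,f_1\}}\mathbb E_f|\hat m-m_\tau(x)|\gtrsim n^{-s/(2s+d/2+1)}.$$

(ii) *Let $s\ge3$ and $\delta=n^{-1/(4s+d+27/2)}$. Take $B=x+[-2\delta,2\delta]^d$ and $\mathcal N=\mathcal N_\varepsilon$ with $\varepsilon=\delta^{2s+7/2}$ in (2.4). Then, uniformly over $\mathcal P$ and (C3),*
$$\mathbb E|\hat m_\tau(x)-\bar m_\tau(x)|\lesssim n^{-s/(2s+d/2+7)}.$$

*In particular, for $s\ge3$,*
$$n^{-s/(2s+d/2+1)}\lesssim\mathcal R_n(\mathcal P)\lesssim n^{-s/(2s+d/2+7)}.$$

In part (i) the censored proportion is $1-t_0$, which may be any fixed number in $(0,1-\tau)$. The two densities depend on $n$, as is usual in minimax bounds. They share their margins and their noisy copula, so knowing these does not help. Only one pair copula is rough: all other blocks have derivatives of every order bounded uniformly in $n$. The bound is polynomially slower than the complete-data rate as soon as $d\ge3$.

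The factor $1/2$ arises as follows. Let one pair copula carry an oscillation of wavelength $h$ and amplitude $h^s$. Beyond $t_0$, its argument can be made to move with $T$ at a speed that is of order $h$ at $x$ and grows quadratically away from $x$. Integrating out $T$ erases the oscillation wherever this speed is much larger than $h$. A bump of width $\sqrt h$ in $d-2$ directions and of width $h$ in the other two is left in $f_X$.

The next inequality shows that no vine can produce a much narrower bump. It is the main step in the proof of part (ii).

**Theorem 3.3.** *Let $s\ge3$ and $\gamma>0$. Let $F_0,F_1$ be the conditional distribution functions of $f_0,f_1\in\mathcal P$. For all $t\in[0,1]$ and all small enough $\delta$,*
$$|F_0(t|x)-F_1(t|x)|\lesssim\delta^{2s-\gamma}+\delta^{-7/2}\Big(\delta^{-d}\int_{x+[-2\delta,2\delta]^d}\{F_0(t|z)-F_1(t|z)\}^2dz\Big)^{1/2}.$$
*The constant and the range of $\delta$ may depend on $\gamma$, but not on $f_0$, $f_1$ or $t$.*

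Smoothness alone would give a bias of order $\delta^s$ on a cube of side $\delta$. The vine structure nearly squares it.

Finally, extra smoothness of the noisy copula removes the polynomial loss.

**Theorem 3.4.** *For every $s\ge1$,*
$$\mathcal R_n(\mathcal P^\circ)\asymp n^{-s/(2s+1)}(\log n)^{(d-1)(s+1)/(2s+1)}.$$
*The rate is attained by $\hat m^\circ_\tau(x)$ with $2^J\asymp n^{3/4}$ and $2^L\asymp(n\log^{d-1}n)^{1/(2s+1)}$. The lower bound holds even if $C\equiv t_0$ and the covariates are known to be independent given $T$.*

## 4 Conclusion

For vines rooted at the response, dimension-free pointwise rates depend on the length of follow-up. Once follow-up is limited, a single pair copula of finite smoothness can bring back half of the dimension. For $s\ge3$, the whole vine can do no worse, up to an additive constant in the effective dimension. A sufficiently smooth noisy copula confines the effect of $d$ on the rate to a logarithmic factor.

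We have not determined the additive constant, which lies between $1$ and $7$, and we have no matching upper bound for $s\le2$. The estimator (2.4) establishes a rate and is not a practical algorithm. Our upper bounds exclude copula densities that are unbounded at the corners, while the lower bounds extend to any larger class. The results do not concern vines in which the response is a leaf (Kraus and Czado, 2017; Tepegjozova et al., 2021), where $F(t|x)$ requires no integration over later times.

## Appendix

In both classes, $f$ is bounded above and away from zero. The same is therefore true of all conditional densities. For $t\le t_0$, it is also true of $\lambda(t|z)$ and of the at-risk density $\pi(t,z)=f_X(z)\,\mathbb P(Y\ge t|X=z)$. In particular, any two members of a class satisfy
$$|\bar m_{\tau,0}(z)-\bar m_{\tau,1}(z)|\lesssim\sup_{t\le t_0}|F_0(t|z)-F_1(t|z)|.\tag{A.1}$$

### Proof of Proposition 3.1

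(i) Put $\varepsilon_n=(\log n/n)^{s/(2s+2)}$. Consider a density on $[0,1]^2$ that is uniformly within $O(\varepsilon_n)$ of a function with $s$ bounded derivatives. Estimate it by projection onto piecewise polynomials of degree less than $s$, on cells of side of order $\varepsilon_n^{1/s}$. By Bernstein's inequality, the uniform error is $O(\varepsilon_n)$ with probability at least $1-1/n$.

Split the sample into $d$ parts of comparable size. Use the first part to estimate the densities of the $(T,X_j)$. Then choose blocks satisfying (C1) whose bivariate densities are uniformly closest to these estimates, up to $\varepsilon_n$.

Suppose that all blocks preceding a given tree of $\mathcal V$ have regular estimates with uniform error $O(\varepsilon_n)$. For an edge $e=(a,b|I)$ of that tree, evaluate $(\hat F_{a|I,T},\hat F_{b|I,T})$ at an observation from an unused part. Given $(X_I,T)$ and the earlier parts, this pair has density
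$$c_e(F_{a|I,T},F_{b|I,T})\,\frac{f_{a|I,T}\,f_{b|I,T}}{\hat f_{a|I,T}\,\hat f_{b|I,T}}=c_e(\hat F_{a|I,T},\hat F_{b|I,T})+O(\varepsilon_n).$$
Averaging over $(X_I,T)$ shows that its density is within $O(\varepsilon_n)$ of $c_e$. Estimate that density as above, and choose a nearly closest regular copula density.

By induction over the trees, $f$ is estimated uniformly within $O(\varepsilon_n)$ with probability $1-O(1/n)$. The same bound follows for its conditional quantiles, which lie in $[0,1]$.

(ii) We prove that, for any cube $B$ and $\mathcal N=\mathcal N_\varepsilon$,
$$\mathbb E\int_B\sup_{t\le t_0}\{\hat F(t|z)-F(t|z)\}^2dz\lesssim|B|\,\varepsilon^2+\frac{\varepsilon^{-2/s}}n.\tag{A.2}$$
Let $Z_g$ be the summand of (2.4) for $g$ minus the summand for the true density, and let $\bar Z_g$ be its sample mean. Under (C3), the uncensored observations have subdensity $\lambda\pi$. Hence
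$$\ell(g):=\mathbb EZ_g=\int_B\int_0^{t_0}(\lambda_g-\lambda)^2\pi\,dt\,dz,\qquad |Z_g|\lesssim1,\qquad\mathbb EZ_g^2\lesssim\ell(g).$$
Bernstein's inequality gives $\mathbb P\{\ell(g)-2\bar Z_g>v\}\le e^{-c_0nv}$ for all $v>0$ and some constant $c_0>0$. A union bound and the definition of $\hat f$ then yield
$$\mathbb E\,\ell(\hat f)\le2\min_{g\in\mathcal N_\varepsilon}\ell(g)+O\big((1+\log|\mathcal N_\varepsilon|)/n\big).$$
The minimum is $O(|B|\varepsilon^2)$. Since $|\hat F(t|z)-F(t|z)|\le\int_0^{t_0}|\lambda_{\hat f}-\lambda|(u|z)\,du$ for $t\le t_0$, we obtain (A.2). Part (ii) follows from (A.1) and (A.2). ∎

### Proof of Theorem 3.2 (i)

Both lower bounds use the following reduction.

**Lemma A.1.** *Let $T$ be uniform and $C\equiv t_0$. Let $f_0,f_1$, depending on $n$, belong to one of the two classes and satisfy $f_0(t,z)=f_1(t,z)=c(z)$ for $t\le t_0$. Put $D=f_{X,1}-f_{X,0}$. Suppose that $\|D\|_2^2\lesssim1/n$ and that $f_{X,i}(x)/c(x)\to1$ for $i=0,1$. Then, for large $n$, both quantiles are below $t_0$, and every estimator has maximal risk $\gtrsim|D(x)|$ over $\{f_0,f_1\}$.*

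*Proof.* The uncensored observations have the same subdensity under $f_0$ and $f_1$. The subdensities of the censored observations are bounded away from zero and differ by $D$. The $\chi^2$-divergence between the two samples is therefore bounded.

A bounded $\chi^2$-divergence keeps the sum of the two error probabilities of any test away from zero (Tsybakov, 2009, Theorem 2.2). The maximal risk is thus at least a constant times the distance between the two quantiles. By (2.3), these equal $\tau f_{X,i}(x)/c(x)<t_0$ for large $n$. ∎

In the construction, $\theta>0$ is a small constant and $h\to0$.

*Step 1: the noisy vine.* Relabel the covariates so that $1$ is a conditioned variable of the last edge of $\mathcal V$, and so that the edges involving $1$ are
$$(1,2),\ (1,3|2),\ \dots,\ (1,d|2,\dots,d-1).$$
The other edges then form a regular vine on $\{2,\dots,d\}$. Every regular vine admits such a labelling: it is the first column of the vine matrix (Dißmann et al., 2013).

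Put the independence copula on all edges not involving $1$. On the edges $(1,j|2,\dots,j-1)$ with $j<d$, put the density $c_\theta(v,w)=1+\theta(1-2v)(2w-1)$. The successive conditional distribution functions of the first variable are the polynomials
$$A_1=u_1,\qquad A_j=A_{j-1}+\theta A_{j-1}(1-A_{j-1})(2u_j-1),\quad2\le j<d.$$
Write $A=A_{d-1}$ and $c^\circ=\prod_{j=2}^{d-1}c_\theta(A_{j-1},u_j)$. We have $A_j\asymp u_1$ and $1-A_j\asymp1-u_1$. The chain rule then gives
$$\partial_1A=c^\circ\asymp1,\qquad\partial_jA\asymp u_1(1-u_1),\quad2\le j<d.\tag{A.3}$$

Set $\chi_d=0$ and
$$\chi_j(v)=v(1-v)\{(v-x_j)^2+h\},\qquad j<d.$$
With $\chi(z)=(\chi_j(z_j))_{j\le d}$, define
$$p(a,z)=c^\circ(z+a\chi(z))\prod_j\{1+a\chi_j'(z_j)\}.$$
This is a polynomial in $a$ whose degree is bounded in terms of $d$. Fix an integer $q$ larger than both this bound and $d$.

Choose $\beta\in C_c^\infty(t_0,1)$ with $\int\beta=0$ and $\beta(t)=t-t^*$ on some interval $|t-t^*|\le l$. Let $\omega$ be the $q$th derivative of a nonzero function in $C_c^\infty(-l,l)$. Then $\omega$ is orthogonal to all polynomials of degree less than $q$. Take also $\phi\in C_c^\infty(-1,1)$ with $\int\phi=0$ and $\phi(0)=1$.

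On the last edge put
$$c_h(v,w)=1+\theta_1h^s\,\omega\Big(\frac{v-A(x)}{\kappa h}\Big)\phi\Big(\frac{w-x_d}h\Big),\qquad\kappa=\theta\sum_{j<d}\partial_jA(x)\,x_j(1-x_j)>0.$$
For a small constant $\theta_1>0$ and small $h$, this is a regular copula density. The noisy copula density is $c(u)=c^\circ(u)\,c_h(A(u),u_d)$.

*Step 2: the two hypotheses.* Let $\sigma$ be the inverse of the map $t\mapsto t+\theta\int_0^t\omega(v-t^*)\,dv$. It is the identity outside $[t^*-l,t^*+l]$. Put $a_0=\theta\beta$ and $a_1=a_0\circ\sigma$. A change of variables gives, for every continuous $\Gamma$,
$$\int_0^1\Gamma(a_1(t))\,dt-\int_0^1\Gamma(a_0(t))\,dt=\theta\int\Gamma(\theta v)\,\omega(v)\,dv.\tag{A.4}$$
In particular, $\int a_1=\int a_0=0$.

Under $f_i$, let $T$ be uniform, let the noisy copula be $c$, and let
$$F_{j|T}(v|t)=v+a_i(t)\chi_j(v).$$
For small $\theta$, both densities belong to $\mathcal P$. They have uniform margins and equal $c(z)$ for $t\le t_0$. Since $\chi_j(x_j)$ and $\chi_j'(x_j)$ are $O(h)$, we have $f_{X,i}(x)/c(x)\to1$.

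Apply (A.4) to the conditional density of $X$ given $T$. Its polynomial part $p$ integrates to zero against $\omega$, which leaves
$$D(z)=\theta\theta_1h^s\,\phi\Big(\frac{z_d-x_d}h\Big)\int p(\theta v,z)\,\omega(v)\,\omega\Big(\frac{\Phi_z(v)}{\kappa h}\Big)dv,\tag{A.5}$$
where $\Phi_z(v)=A(z+\theta v\chi(z))-A(x)$. At $z=x$ we have $\Phi_x(v)=\kappa hv+O(h^2)$. Therefore
$$D(x)=\theta\theta_1h^s\Big\{c^\circ(x)\int\omega^2+o(1)\Big\}\asymp h^s.\tag{A.6}$$

*Step 3: the $L_2$ norm of $D$.* Let $\rho(z)=\sum_j\chi_j(z_j)$, and suppose that $D(z)\ne0$. Then $|\Phi_z(v)|\lesssim h$ for some $|v|\le l$, so
$$|A(z)-A(x)|\lesssim h+\rho(z).\tag{A.7}$$
For that $v$, the number $z_1+\theta v\chi_1(z_1)$ is bounded away from $0$ and $1$, because $0<A(x)<1$. For small $\theta$ we have $|\theta v\chi_1(z_1)|\le z_1(1-z_1)/2$, so the same holds for all $|v|\le l$. By (A.3), on this whole range,
$$\Phi_z'(v)\asymp\rho(z),\qquad|\Phi_z^{(k)}(v)|\lesssim\rho(z),\quad k\ge2.$$

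Substitute $w=\Phi_z(v)/\rho(z)$ in (A.5). The integral becomes $\int\psi(w)\,\omega(\rho(z)w/(\kappa h))\,dw$, where $\psi$ has bounded derivatives and a support of bounded length. Integrating by parts $q$ times gives
$$|D(z)|\lesssim h^s\min\{1,(h/\rho(z))^q\}.$$

For $r\ge h$, consider the set where $D\ne0$ and $\rho\le r$. On this set:

- $z_d$ lies in an interval of length $2h$;
- each of $z_2,\dots,z_{d-1}$ lies in $\{\chi_j\le r\}$, which has measure $O(\sqrt r)$;
- given the other coordinates, $z_1$ lies in an interval of length $O(r)$, by (A.3) and (A.7).

The set thus has volume $O(hr^{d/2})$. Summing over $r=2^kh$ gives
$$\|D\|_2^2\lesssim h^{2s+d/2+1}\sum_{k\ge0}2^{k(d/2-2q)}\lesssim h^{2s+d/2+1}.$$
Take $h=n^{-1/(2s+d/2+1)}$ and apply Lemma A.1 together with (A.6). ∎

### Proof of Theorem 3.3

It suffices to prove the inequality for
$$D(z)=f_{X,0}(z)f_{X,1}(z)\{F_0(t|z)-F_1(t|z)\}=\iint\{\mathbb 1(u_0\le t)-\mathbb 1(u_1\le t)\}\,H(z)\,du_0\,du_1,\tag{A.8}$$
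where $H(z)=f_0(u_0,z)f_1(u_1,z)$. All bounds below are uniform in $(u_0,u_1)$.

For fixed $(u_0,u_1)$, the two vine recursions compute $H$ through a fixed finite list of *nodes* $A_\nu=\varphi_\nu\circ\Psi_\nu$, of two types.

- At an *input node*, $\Psi_\nu(z)=z_j$, and $\varphi_\nu$ is $f_{j|T}(\cdot|u_i)$ or $F_{j|T}(\cdot|u_i)$.
- At any other node, $\varphi_\nu$ is a pair-copula density or an h-function, and $\Psi_\nu=(A_{\nu'},A_{\nu''})$ for two earlier nodes.

The function $H$ is a bounded constant times a product of some of the $A_\nu$. All $\varphi_\nu$ and $A_\nu$ have bounded derivatives up to order $s$. Near $x$, each $\Psi_\nu$ stays away from the boundary of the domain of $\varphi_\nu$.

If $\Psi_\nu=(F_{a|I,T},F_{b|I,T})$, its Jacobian with respect to $(z_a,z_b)$ is diagonal, with entries bounded away from zero. Thus every $\Psi_\nu$ is a submersion, uniformly over the class.

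We may assume that $\gamma\le s/10$. Put
$$\eta=\delta^2,\qquad h=\delta^{2-\gamma/s}.$$
Fix an even kernel in $C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,q$, where $q\ge4s^2/\gamma$. Write $K_b$ for its tensor power with bandwidth $b$, in any dimension.

*Step 1: removing the fine scales.* Put $\varphi_\nu^\eta=K_\eta*\varphi_\nu$ and $r_\nu=\varphi_\nu-\varphi_\nu^\eta$. Away from the boundary,
$$|r_\nu|\lesssim\eta^s,\qquad|\nabla r_\nu|\lesssim\eta^{s-1},\qquad|\partial^\alpha\varphi_\nu^\eta|\lesssim\eta^{-(|\alpha|-s)_+}.\tag{A.9}$$
Let $A^\eta_\nu$, $\Psi_\nu^\eta$ and $H^\eta$ be the results of running the recursions with the $\varphi_\nu^\eta$. We claim that
$$|K_h*(H-H^\eta)|\lesssim h^{2s-1}\le\delta^{2s+7/2}\quad\text{on }x+[-\delta,\delta]^d.\tag{A.10}$$
The second inequality uses $s\ge3$ and $\gamma/s\le1/10$.

For the first, induction over the nodes gives $|A_\nu-A_\nu^\eta|\lesssim\eta^s$. Taylor's formula then gives
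$$A_\nu-A_\nu^\eta=r_\nu(\Psi_\nu)+\nabla\varphi_\nu^\eta(\Psi_\nu)\cdot(\Psi_\nu-\Psi_\nu^\eta)+O(\eta^{2s}).$$
Iterating this identity yields
$$H-H^\eta=\sum_\nu W_\nu\,r_\nu(\Psi_\nu)+O(\eta^{2s}),$$
where the $W_\nu$ have bounded derivatives up to order $s-1$.

Consider one term $\int K_h(z_0-z)W_\nu(z)\,r_\nu(\Psi_\nu(z))\,dz$. Replace $W_\nu$ and $\Psi_\nu$ by their Taylor polynomials at $z_0$, of degrees $s-2$ and $s-1$. By (A.9), the error is $O(h^{s-1}\eta^s+\eta^{s-1}h^s)=O(h^{2s-1})$.

The Taylor polynomial of $\Psi_\nu$, completed by the remaining coordinates, is a diffeomorphism on the support of the kernel. This map and its inverse have bounded derivatives of every order. After changing variables and integrating out the remaining coordinates, the term becomes $\int r_\nu\psi$. Here $\psi$ is smooth, is supported in a ball of radius $O(h)$, and satisfies $\|\partial^\alpha\psi\|_1\lesssim h^{-|\alpha|}$. Hence
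$$\Big|\int r_\nu\psi\Big|=\Big|\int\varphi_\nu\,(\psi-K_\eta*\psi)\Big|\lesssim(\eta/h)^q\le\delta^{4s}.$$
This proves (A.10).

*Step 2: giving each node its own variable.* Let $p_\nu=\Psi_\nu^\eta(x)$, and let $L_\nu$ be the Jacobian matrix of $\Psi_\nu^\eta$ at $x$. Because $s\ge2$, the matrix $L_\nu$ is bounded and is a Lipschitz function of the one time variable, $u_0$ or $u_1$, on which it depends. Both bounds are uniform in $\eta$.

Introduce a free variable $\zeta_\nu$ of the same dimension as $\Psi_\nu$, and write $\zeta=(\zeta_\nu)_\nu$. Define recursively
$$\tilde A_\nu(\zeta)=\varphi_\nu^\eta\big(p_\nu+\delta\zeta_\nu+Q_\nu(\zeta)\big),\qquad R_\nu(\zeta)=\tilde A_\nu(\zeta)-\varphi_\nu^\eta(p_\nu)-\delta\,\nabla\varphi_\nu^\eta(p_\nu)\cdot\zeta_\nu,$$
where $Q_\nu=0$ at input nodes and $Q_\nu=(R_{\nu'},R_{\nu''})$ otherwise. Note that $Q_\nu$ does not depend on $\zeta_\nu$.

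Evaluate these functions at $\zeta=(L_\nu y)_\nu$. By induction and the chain rule, $\tilde A_\nu$ equals $A^\eta_\nu(x+\delta y)$, and $R_\nu$ is the remainder of its first-order Taylor expansion at $x$. So if $\tilde H$ is the product corresponding to $H$, then
$$H^\eta(x+\delta y)=\tilde H\big((L_\nu y)_\nu\big).\tag{A.11}$$

Call a multi-index $\alpha=(\alpha_\nu)_\nu$ *admissible* if $|\alpha_\nu|\le s$ for every $\nu$. We claim that, for admissible $\alpha$ and for $\zeta$ in any fixed ball,
$$|\partial^\alpha\tilde A_\nu|\lesssim\delta^{\min(|\alpha|,s)},\qquad|\partial^\alpha R_\nu|\lesssim\delta^{\max\{2,\min(|\alpha|,s)\}}.\tag{A.12}$$

Suppose that this holds for the earlier nodes. For $|\alpha|\le1$, it follows from Taylor's formula, since $Q_\nu$ and $\nabla Q_\nu$ are $O(\delta^2)$.

For $|\alpha|\ge2$, we have $\partial^\alpha R_\nu=\partial^\alpha\tilde A_\nu$. Put $k=|\alpha_\nu|$. By the chain rule, this derivative is a sum of terms, each a product of:

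- the factor $\delta^k$;
- a derivative of $\varphi_\nu^\eta$ of order $k+l$, for some $l\ge0$;
- $l$ derivatives of components of $Q_\nu$, of orders $m_1,\dots,m_l\ge1$, with $k+\sum_im_i=|\alpha|$.

If $k+l\le s$, such a term is
$$\lesssim\delta^{k+\sum_i\min(m_i,s)}\le\delta^{\min(|\alpha|,s)}.$$
If $k+l>s$, then (A.9) and $\eta=\delta^2$ show that it is
$$\lesssim\delta^k\,\delta^{-2(k+l-s)}\,\delta^{2l}=\delta^{2s-k}\le\delta^s.$$
This proves (A.12).

By Leibniz's rule, $|\partial^\alpha\tilde H|\lesssim\delta^{\min(|\alpha|,s)}$. Let $P$ be the Taylor polynomial of $\tilde H$ at $0$, of total degree $s-1$. Multiply $\tilde H-P$ by a fixed smooth cutoff that equals one at all points $(L_\nu y)_\nu$ with $y\in[-2,2]^d$. The resulting function $U$ satisfies
$$\|\partial^\alpha U\|_\infty\lesssim\delta^s\quad\text{for every admissible }\alpha.\tag{A.13}$$

*Step 3: few frequencies are needed.* Apply a smooth dyadic frequency decomposition in each variable $\zeta_\nu$. This gives $U=\sum_kU_k$, where $k=(k_\nu)_\nu$ and $U_k$ has its spectrum in $\{|\xi_\nu|\le2^{k_\nu}\text{ for all }\nu\}$.

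The convolution kernel for a variable with $k_\nu\ge1$ has vanishing moments, so (A.13) gives $\|U_k\|_\infty\lesssim\delta^s2^{-s|k|}$. Keep the terms with $2^{|k|}\le\delta^{-9/4}$. Since $s\ge3$, the others sum to at most a constant times
$$\delta^{13s/4}|\log\delta|^{O(1)}\lesssim\delta^{2s+7/2}.\tag{A.14}$$

The spectrum of $y\mapsto U_k((L_\nu y)_\nu)$ lies in $\{\sum_\nu L_\nu^{\mathsf T}\xi_\nu:|\xi_\nu|\le2^{k_\nu}\}$. We cover the union of these sets over $(u_0,u_1)$.

Round each $\xi_\nu$ to the integer grid. Since $\xi_\nu$ has at most two coordinates, there are $O(4^{|k|})$ choices. Next, round $u_i$ to a grid of mesh $2^{-\kappa_i}$, where $\kappa_i$ is the sum of the $k_\nu$ over the nodes of $f_i$. This gives $O(2^{|k|})$ choices. By the Lipschitz property of the $L_\nu$, these roundings move $\sum_\nu L_\nu^{\mathsf T}\xi_\nu$ by $O(1)$. The union is therefore covered by $O(8^{|k|})$ unit balls.

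Consequently, the spectra of all retained terms, and the spectrum $\{0\}$ of the polynomial part, lie in a set $\Sigma$ that is a union of
$$N\lesssim\delta^{-27/4}|\log\delta|^{O(1)}$$
closed unit balls.

Now integrate over $(u_0,u_1)$ as in (A.8), and convolve with $K_h$. Both operations keep the spectrum in $\Sigma$. Since $h\le\delta$, formulas (A.10), (A.11) and (A.14) give
$$(K_h*D)(x+\delta y)=V(y)+O(\delta^{2s+7/2}),\qquad y\in[-1,1]^d,\tag{A.15}$$
where $V$ has its spectrum in $\Sigma$ and $|V(y)|\lesssim(1+|y|)^s$ on $\mathbb R^d$.

*Step 4: from an average to a point value.* Fix $w\in C_c^\infty((-1,1)^d)$ with $w(0)=1$. Then $|V(0)|\lesssim\int|\widehat{wV}|$.

Let $\xi$ be at distance $R\ge1$ from $\Sigma$. Use a smooth frequency cutoff to write $w=w_1+w_2$, where $w_1$ has its spectrum in the ball of radius $R/2$. For every fixed $m$, we then have $\int(1+|y|)^s|w_2(y)|\,dy=O(R^{-m})$. The transform of $w_1V$ vanishes at $\xi$, so $|\widehat{wV}(\xi)|=O(R^{-m})$.

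The $R$-neighbourhood of $\Sigma$ has volume $O(NR^d)$. For $R=\delta^{-1/(8d)}$, this volume is $O(\delta^{-7})$. Inside that neighbourhood, use the Cauchy–Schwarz inequality and Plancherel's identity. Outside it, use the decay just proved with $m$ large. This yields
$$|V(0)|\lesssim\delta^{-7/2}\|V\|_{L_2([-1,1]^d)}+\delta^{2s}.$$

Finally, $D$ has $s$ bounded derivatives, so $|D(x)-K_h*D(x)|\lesssim h^s=\delta^{2s-\gamma}$. Together with (A.15) and Young's inequality, we obtain
$$|D(x)|\lesssim\delta^{2s-\gamma}+\delta^{-7/2}\,\delta^{-d/2}\,\|D\|_{L_2(x+[-2\delta,2\delta]^d)}.\qquad∎$$

### Proof of Theorem 3.2 (ii)

By (A.2), the choices of $\varepsilon$ and $\delta$, and $s\ge3$,
$$\delta^{-d}\,\mathbb E\int_B\sup_{t\le t_0}\{\hat F(t|z)-F(t|z)\}^2dz\lesssim\delta^{4s+7}+\delta^{4s+19/2-7/s}\lesssim\delta^{4s+7}.$$
Both $\hat f$ and $f$ belong to $\mathcal P$. Theorem 3.3 and (A.1) therefore give $\mathbb E|\hat m_\tau(x)-\bar m_\tau(x)|\lesssim\delta^{2s-\gamma}$. For small enough $\gamma$, this is at most $n^{-2s/(4s+d+14)}$. ∎

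### Proof of Theorem 3.4

*Upper bound.* Under (C1) and (C2′), the chain and quotient rules show that $\partial_z^\alpha\lambda(t|z)$ is bounded for $t\le t_0$ and $\max_j\alpha_j\le s$. Polynomial approximation in each coordinate gives $\|\Pi_k\lambda(t|\cdot)\|_\infty\lesssim2^{-s|k|}$.

Write $\lambda(t|z)=b(z)^{\mathsf T}\vartheta(t)+\rho(t,z)$, where $\vartheta(t)$ is the vector of projection coefficients. Then
$$\|\rho\|_\infty\lesssim J^{d-1}2^{-sJ}\lesssim n^{-1/2},\qquad|b_L(x)^{\mathsf T}\vartheta(t)-\lambda(t|x)|\lesssim L^{d-1}2^{-sL}.$$
We also have $|b_L(x)|^2\lesssim2^LL^{d-1}$. Both $\sup_z|b(z)|^2$ and the dimension of $b$ are $O(2^JJ^{d-1})$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $p\times p$ matrices of norm at most $R$, whose mean is $\succeq\mu I$. Its smallest eigenvalue is below $\mu/2$ with probability at most $pe^{-\mu/(8R)}$.

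Since $\pi$ is bounded away from zero, there is thus a constant $c_0>0$ such that $\hat G(t_0)\succeq c_0I$ with probability $1-o(1/n)$. On this event, $\hat G(u)\succeq c_0I$ for all $u\le t_0$, because $\hat G$ is nonincreasing.

Under (C3), $dN_i(u)=\mathbb 1(Y_i\ge u)\lambda(u|X_i)\,du+dM_i(u)$, where the $M_i$ are orthogonal martingales. On the event above, inserting this in (2.5) splits $\hat\Lambda(t|x)$ into three terms.

1. The main term is $\int_0^tb_L(x)^{\mathsf T}\vartheta(u)\,du$.
2. The term due to $\rho$ is $O(|b_L(x)|\,\|\rho\|_\infty)$, by the Cauchy–Schwarz inequality.
3. The last term coincides with the martingale obtained by including the predictable indicator $\mathbb 1\{\hat G(u)\succeq c_0I\}$ in the integrand. Its predictable variation is $O(|b_L(x)|^2/n)$.

The hazard is bounded away from zero, so the error of $\hat m_\tau^\circ(x)$ is at most a constant times the uniform error of $\hat\Lambda(\cdot|x)$ on $[0,t_0]$. It is also at most one. Doob's inequality now gives
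$$\mathbb E|\hat m_\tau^\circ(x)-\bar m_\tau(x)|\lesssim L^{d-1}2^{-sL}+(2^LL^{d-1}/n)^{1/2},$$
which is the stated rate.

*Lower bound.* Take $\phi\in C_c^\infty(-1,1)$ with $\int\phi=0$ and $\phi=1$ on $[-1/2,1/2]$. For each $j$, the functions $\phi_{jk}(v)=\phi(2^k(v-x_j))$ are mutually orthogonal. Take also a nonzero $\beta\ge0$ in $C_c^\infty(t_0,1)$.

For a large integer $K$, set $S=(d+1)K$ and $R=2^{K/2}$. Let $\omega_j=(4S)^j$ for $j<d$, and $\omega_d=-S-\sum_{j<d}\omega_j$. Define
$$g_j(t,v)=\theta\,\beta(t)\sum_{k=K}^{2K}2^{-ks}\phi_{jk}(v)\cos\{R(k+\omega_j)t\}.$$
Let $T$ be uniform, and let the conditional densities of $X$ given $T$ under $f_1$ and $f_0$ be
$$(1\pm g_1)\prod_{j\ge2}(1+g_j).$$

We check that these densities belong to $\mathcal P^\circ$. For large $K$, all time frequencies are at most $2^K$. The derivative $\partial_t^i\partial_v^l$ of the $k$th term is then $O(\theta\,2^{Ki-k(s-l)})$. If $i+l\le s$ and $l<s$, these bounds sum to $O(\theta)$. If $l=s$, the supports of the $\phi_{jk}^{(s)}$ do not overlap, and the sum is again $O(\theta)$. Hence (C1) holds for a small constant $\theta$. Condition (C2′) holds with $c\equiv1$, and $f_{X,i}(x)\to1$.

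Now expand
$$D=2\int g_1\prod_{j\ge2}(1+g_j)\,dt.$$
It is a linear combination of integrals $\int\beta(t)^l\cos(R\mu t)\,dt$ with $l\ge1$, and the absolute values of the coefficients have a bounded sum. The frequencies are the integers
$$\mu=\sum_je_j(k_j+\omega_j)=\sum_{j<d}(e_j-e_d)(4S)^j+\Big(\sum_je_jk_j-e_dS\Big),$$
where $e_j\in\{0,\pm1\}$ and $e_1\ne0$.

The term in parentheses is less than $4S$ in absolute value. The sum before it is a nonzero multiple of $4S$, unless all the $e_j$ are equal. Thus $\mu=0$ exactly when all the $e_j$ are equal and $|k|=S$. All other integrals are $O(R^{-m})$ for every fixed $m$, by integration by parts. It follows that
$$D(z)=2^{2-d}\theta^d\Big(\int\beta^d\Big)\,2^{-sS}\sum_{\substack{|k|=S\\ \min_jk_j\ge K}}\ \prod_j\phi_{jk_j}(z_j)+O(R^{-m}).$$

The sum has $\binom{K+d-1}{d-1}\asymp K^{d-1}$ orthogonal terms, each equal to one at $x$. Therefore
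$$D(x)\asymp K^{d-1}2^{-sS},\qquad\|D\|_2^2\asymp K^{d-1}2^{-(2s+1)S}.$$
Let $K$ be the smallest positive integer with $K^{d-1}2^{-(2s+1)S}\le1/n$. Then $K\asymp\log n$ and $2^S\asymp(nK^{d-1})^{1/(2s+1)}$. Lemma A.1 gives the lower bound
$$D(x)\asymp n^{-s/(2s+1)}(\log n)^{(d-1)(s+1)/(2s+1)}.\qquad∎$$
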